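# Codebook Size under Exact Utility and Privacy Constraints in Privacy-Constrained Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinohara and Yagi determined the least coding rate $R(D,L)$ at distortion $D$ and privacy leakage $L$ when the encoder observes the public attributes and any chosen set of private attributes. Their theorem allows a slack in each constraint. We ask for the least number $M^*$ of codewords at block length $n$ when the distortion and leakage constraints have no slack. The source is memoryless, finite and strictly positive.

Suppose that $D$ lies strictly between the least distortion possible at leakage $L$ and the zero-rate distortion. For every encoded set, we prove that $\log M^*\ge nR(D,L)+\frac12\log n-O(1)$, and we attain this bound within $O(\log\log n)$. For $L>0$ the encoder is deterministic. For $L=0$ it is randomized, which is sometimes unavoidable, and the codeword is exactly independent of all private attributes, including the unobserved ones.

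On the utility-privacy curve itself, a different lower bound holds. At every extreme point whose optimal output distribution is unique, any code has an i.i.d. reproduction, and symbol-by-symbol coding is optimal.

## I. Introduction

Releasing a database calls for a compromise among the length of the release, its accuracy, and what it reveals about private attributes. Yamamoto [1] characterized this compromise when the encoder observes either all attributes or only the public ones. Sankar et al. [2] added side information. Shinohara and Yagi [3] treated an arbitrary *encoded set* of observed attributes, and they later added a constraint on the leakage to the encoder [4].

The coding theorem of [3] allows an error $\epsilon$ per entry in each constraint. A point with "zero leakage" may therefore leak an unbounded amount as $n$ grows. Finite-length analysis is left open there. In this paper, we determine how far that theorem can be sharpened by removing the slack in distortion and leakage. For strictly positive sources, the answer has two parts.

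1. Strictly above the utility-privacy curve and below the zero-rate distortion, the logarithm of the codebook size must exceed its first-order value by $\frac12\log n-O(1)$. An excess of $\frac12\log n+O(\log\log n)$ suffices. With a randomized encoder, this includes leakage that is exactly zero.
2. At an extreme point of the curve with a unique optimal output distribution, block coding gives no saving at all.

Without a privacy constraint, the term $\frac12\log n$ is due to Pilc [5] and to Zhang, Yang and Wei [6]. Recent refinements for other criteria, also without privacy, include [7] and [8]. Perfect privacy has been studied for single-letter channels [9], also under a bound on mutual information [10], [11]. A perfectly private test channel, however, does not directly give a perfectly private block code. Ordinary random coding gives only approximate independence, and the encoder cannot correct the defect separately for each private sequence that it does not see. Exactness can also cost a positive rate, as it does for common information [12], [13]. To our knowledge, neither the second-order term nor the exact codebook size on the curve was previously known for this system.

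The logarithmic converse adapts standard tools: rate-distortion duality [14] and a Berry–Esseen tail estimate as in [15]. The direct part needs a new construction. We modify the likelihood encoder [16] so that its normalization preserves independence exactly. We use feedback to concentrate the information density, and remove the cost of the feedback by permuting the coordinates. Martingales whose increments have mean zero under every hidden state were used for randomness extraction in [17], [18], and our weights rest on the same principle.

## II. Notation and System Model

### A. Source

The attribute set $\mathcal K$ is the disjoint union of the public set $\mathcal R$ and the private set $\mathcal H$. The encoded set satisfies $\mathcal R\subseteq\mathcal E\subseteq\mathcal K$. The entries $X_{\mathcal K,1},\dots,X_{\mathcal K,n}$ are i.i.d. on a finite alphabet. **Throughout, their distribution $P$ is strictly positive.** We write
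$$
Y=X_{\mathcal R},\qquad A=X_{\mathcal E\setminus\mathcal R},\qquad X=X_{\mathcal E}=(Y,A),\qquad S=X_{\mathcal H}.
$$
Marginals and conditionals of $P$ are also denoted by $P$.

Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\|\cdot\|$ is the Euclidean norm. Constants may depend on the source, the distortion function, $D$ and $L$, but never on a block length.

### B. Encoder and Decoder

The encoder maps $X^n$ to a codeword $J\in\{1,\dots,M\}$. It may use local randomness unless it is called *deterministic*, as the encoders of [3] are. The decoder outputs $U^n=g_n(J)\in\mathcal U^n$, where $\mathcal U$ is a finite reproduction alphabet. There is no shared key or common randomness.

### C. Measure of Coding Rate, Utility, and Privacy

Let $d(y,u)\ge0$ be a finite distortion function, and put $d(x,u)=d(y,u)$ for $x=(y,a)$. The coding rate is $\frac1n\log M$. The distortion and the leakage are
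$$
D_n=\frac1n\sum_{i=1}^n\mathbb E\,d(X_i,U_i),\qquad L_n=\frac1nI(S^n;J).
$$

## III. Problem Formulation and Main Theorems

### A. Achievable Region

**Definition 1.** A *test channel* is a distribution $Q$ of $(X,U)$ with $X$-marginal $P$, extended to $S$ by the Markov chain $S$–$X$–$U$. Let $\mathcal F(D,L)$ be the compact convex set of test channels with $\mathbb E_Qd\le D$ and $I_Q(S;U)\le L$. Put
$$
R(D,L)=\min_{Q\in\mathcal F(D,L)}I_Q(X;U),\qquad D_{\max}=\min_u\mathbb E\,d(X,u),
$$
$$
D_{\min}(L)=\min\{D:\mathcal F(D,L)\ne\emptyset\}.
$$
The graph of the convex nonincreasing function $D_{\min}$ is the *utility-privacy curve*. $\Box$

**Theorem 1 (Shinohara and Yagi [3]).** For every $\epsilon>0$ and all large $n$, there are deterministic codes with rate at most $R+\epsilon$, $D_n\le D+\epsilon$ and $L_n\le L+\epsilon$ if and only if $\mathcal F(D,L)\neq\emptyset$ and $R\ge R(D,L)$. $\Box$

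**Definition 2.** $M^*(n,D,L)$ is the least $M$ for which a code satisfies $D_n\le D$ and $L_n\le L$. $\Box$

For $L=0$, Definition 2 requires $J$ and $S^n$ to be independent.

### B. Main Theorems

**Theorem 2.** For any encoded set, any $L\ge0$, and any $D$ such that
$$
D_{\min}(L)<D<D_{\max},\tag{1}
$$
we have
$$
-O(1)\le\log M^*(n,D,L)-nR(D,L)-\tfrac12\log n\le O(\log\log n).\tag{2}
$$
If $L>0$, the upper bound is attained with deterministic encoders. $\Box$

**Remark 1.** The encoded set changes $R(D,L)$, but not the second-order term. For $L=0$, randomization cannot be dropped in general (Section V). $\Box$

**Theorem 3.** For any encoded set, the following hold at every block length $n$.

(a) Let $D=D_{\min}(L)$. Suppose that $L=0$, or that $D_{\min}$ is not affine on any open interval containing $L$. Suppose also that all members of $\mathcal F(D,L)$ have the same output distribution $Q_U$. Then every code with $D_n\le D$ and $L_n\le L$ has $U^n\sim Q_U^n$. Consequently $H(J)\ge nH(Q_U)$ and
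$$
M^*(n,D,L)=|\operatorname{supp}Q_U|^n.
$$

(b) Let $|\mathcal U|=2$, and let $L>0$ be the least leakage of a test channel with distortion at most $D$. Then $M^*(n,D,L)=2^n$. $\Box$

**Remark 2.** Under (a), $R(D,L)\le I_Q(X;U)\le\log|\operatorname{supp}Q_U|$ for each $Q\in\mathcal F(D,L)$. Thus the slack in Theorem 1 cannot be removed unless every such $Q$ is deterministic with a uniform output on its support.

At $L=0$, the uniqueness assumption holds for almost every $d$. Indeed, the zero-leakage test channels form a polytope. Two vertices with different output distributions have equal distortion only for $d$ in a hyperplane. $\Box$

## IV. Proof of Main Theorems

### A. Proof Preliminaries

**Lemma 1.** For any code, let $\bar Q$ be the average of the distributions of $(X_i,U_i)$. Then $\mathbb E_{\bar Q}d=D_n$ and
$$
nL_n\ge nI_{\bar Q}(S;U)+\mathrm{KL}\big(P_{S^n|U^n}\,\big\|\,\bar Q_{S|U}^n\,\big|\,P_{U^n}\big).\tag{3}
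$$
In particular, $\bar Q\in\mathcal F(D_n,L_n)$.

*Proof.* Given $(X^n,U^n)$, the $S_i$ are independent with distributions $P(\cdot|X_i)$. Hence the average distribution of $(S_i,U_i)$ is $\bar Q_{SU}$. The right side of (3) therefore equals $I(S^n;U^n)$, which is at most $I(S^n;J)$. $\Box$

**Lemma 2.** Consider a sum of independent real random variables. Suppose that at least $r$ of them have distributions in a fixed finite family of nondegenerate, finitely supported distributions. Then the sum lies in any given interval of length $\ell\ge1$ with probability $O(\ell/\sqrt r)$.

*Proof.* Apply the Berry–Esseen theorem to those $r$ terms, conditionally on the others. $\Box$

Until Section IV-D we assume (1) and write $R=R(D,L)$. Since $D<D_{\max}$, we have $R>0$. Fix a test channel $Q$ attaining $R$, and let $\mathcal U_0=\operatorname{supp}Q_U$.

**Lemma 3.** There is a strictly positive channel $B(x|u)$ from $\mathcal U$ to $\mathcal X$ with the following properties, where $\imath(x,u)=\log\frac{B(x|u)}{P(x)}$.

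1. $\mathbb E_{Q'}\imath(X,U)\ge R$ for every $Q'\in\mathcal F(D,L)$.
2. $Q(x|u)=B(x|u)$ for $u\in\mathcal U_0$.
3. For some $a_0$ and some $u_0\in\mathcal U_0$, the function $y\mapsto\imath((y,a_0),u_0)$ is not constant. $\Box$

The proof is in Appendix A. We extend $\imath$ additively to sequences.

### B. Proof of Converse Part of Theorem 2

Take any code with $D_n\le D$ and $L_n\le L$. Lemmas 1 and 3 give
$$
\mathbb E\,\imath(X^n,U^n)\ge nR.\tag{4}
$$

For each $u$, the function $\imath(\cdot,u)$ is either identically zero or nonconstant. If $\imath(x^n,u^n)\ge nR/2$ for some $x^n$, then $u^n$ contains $\Omega(n)$ letters of the second kind. Hence, for $t\ge nR/2$,
$$
\begin{aligned}
\Pr\{\imath(X^n,U^n)\ge t\}
&\overset{(a)}\le\sum_{j=1}^M\Pr\{\imath(X^n,g_n(j))\ge t\}\\
&\overset{(b)}\le\sum_{j=1}^M\sum_{k\ge0}e^{-t-k}\,B^n\big\{\imath(X^n,g_n(j))\in[t+k,t+k+1)\,\big|\,g_n(j)\big\}\\
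&\overset{(c)}\le\frac{CM}{\sqrt n}\,e^{-t},
\end{aligned}
$$
where

- (a) holds because $U^n$ is one of the $M$ reproductions;
- (b) uses $P^n(x^n)=B^n(x^n|u^n)e^{-\imath(x^n,u^n)}$;
- (c) is Lemma 2.

Integrating this tail bound yields
$$
\mathbb E\,\imath(X^n,U^n)\le\max\{nR/2,\ \log(CM/\sqrt n)\}+1.
$$
Together with (4), this gives $\log M\ge nR+\frac12\log n-O(1)$. $\Box$

### C. Proof of Direct Part of Theorem 2 (Achievability)

Let $\mathcal Z=\mathcal X\times\mathcal U_0$ and $Q_0=P\times Q_U$. On $\mathcal Z$, both $Q$ and $Q_0$ are strictly positive, and $\imath=\log(Q/Q_0)$. For $z^m\in\mathcal Z^m$, let $T$ be its vector of letter counts, and let $W=\imath(z^m)-mR$.

The likelihood ratio $Q^m/Q_0^m$ is unsuitable as an encoding weight, because its logarithm fluctuates by order $\sqrt m$. The following lemma, proved in Appendix B, provides a replacement.

**Lemma 4.** There is a constant $c_0>0$ such that, for all large $m$, some function $\phi_m:\mathcal Z^m\to[0,e^{mR}m^{c_0}]$ has the following properties.

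1. For all $x^m$ and all $u^m$, respectively,
$$
\sum_{u^m}Q_U^m(u^m)\phi_m(x^m,u^m)=1,\qquad\sum_{x^m}P^m(x^m)\phi_m(x^m,u^m)=1.
$$
If $L=0$, the second identity also holds with $P^m(x^m|s^m)$ in place of $P^m(x^m)$, for every $s^m$.
2. Under the distribution $\nu_m=\phi_mQ_0^m$, we have $\|\mathbb ET-mQ\|=O(1)$. With probability $1-O(m^{-2})$, we have $\|T-mQ\|\le m^{2/3}$ and $|W|\le c_0\log m$.
3. $\nu_m\{\phi_m>e^{mR}\sqrt m\,(\log m)^{c_0}\}=O(1/\log m)$. $\Box$

We use $\phi_m$ to update a distribution $p=(p_1,\dots,p_M)$ on the codewords after observing a block $x^m$. Let $u^m(1),\dots,u^m(M)\in\mathcal U_0^m$ be given. Call $j$ *light* if
$$
p_j\le e^{-mR}m^{-c_0-6},
$$
and *heavy* otherwise. Set $f_j(x^m)=\phi_m(x^m,u^m(j))$ for light $j$, and $f_j=1$ for heavy $j$. Put $\bar f=\sum_jp_jf_j$ and $\eta=m^{-2}$.

If $\max_{x^m}\bar f(x^m)\le1+\eta$, define
$$
p_j^+(x^m)=p_j\Big[1+(1-\eta)\big(f_j(x^m)-\bar f(x^m)\big)\Big].\tag{5}
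$$
Otherwise put $p^+=p$. The choice between these two rules does not depend on the observed block.

**Lemma 5.** For all large $m$, the update has the following properties.

1. $p^+(x^m)$ is a probability vector, and $p_j^+\le p_j(1+f_j)$.
2. $\mathbb E\,p_j^+(X^m)=p_j$. If $L=0$, then $\mathbb E[p_j^+(X^m)\,|\,S^m]=p_j$.
3. Draw the $u^m(j)$ independently from $Q_U^m$, and draw $J$ from $p^+(X^m)$. Then the distribution of $(X^m,u^m(J))$ is within total variation $2m^{-2}+\sum_{j\text{ heavy}}p_j$ of $\nu_m$.

*Proof.* The numbers in (5) sum to one. Since $(1-\eta)\bar f\le1$, they satisfy
$$
p_j^+\ge(1-\eta)p_jf_j\ge0.\tag{6}
$$
The upper bound in item 1 is immediate. Item 2 holds because each $f_j$, and hence $\bar f$, has the required mean one by Lemma 4.

For item 3, fix $x^m$. The sum $\bar f(x^m)$ has mean one, and its random terms are independent and lie in $[0,m^{-6}]$. By Bernstein's inequality, it exceeds $1+\eta$ with probability at most $e^{-m^2/3}$. Thus rule (5) applies except with probability $|\mathcal X|^me^{-m^2/3}\le m^{-2}$.

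Now consider the ideal experiment in which, given the codebook, $(x^m,j)$ has probability $P^m(x^m)p_jf_j(x^m)$. These numbers sum to one by Lemma 4. By (6), the actual and ideal experiments are within total variation $\eta+m^{-2}$. In the ideal experiment $J\sim p$, and given a light $J$, the pair $(X^m,u^m(J))$ has distribution $\nu_m$. $\Box$

**Generation of codebook:** Put
$$
n_2=\Big\lceil\frac{(c_0+6)\log n}{R}\Big\rceil,\qquad n_1=n-n_2,\qquad M=\big\lceil e^{nR}\sqrt n\,(\log n)^{2c_0+7}\big\rceil.
$$
Draw $M$ reproductions independently from $Q_U^n$. Split every sequence into a first block of length $n_1$ and a second block of length $n_2$, marked by one and two primes.

**Encoding:** Start from the uniform distribution on $\{1,\dots,M\}$. Update it with the first block to obtain $p^{(1)}(X')$. Update the result with the second block to obtain $p^{(2)}(X',X'')$. Draw $J$ from $p^{(2)}$.

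**Decoding:** Output reproduction number $J$.

**Evaluation of distortion:** Probabilities now include the random codebook. By Lemma 5(2), averaging $p^{(2)}$ over $X''$ gives $p^{(1)}(X')$ exactly. Thus the second update does not alter the joint distribution of $J$, $X'$ and the first blocks of the codebook.

Every index is light in the first update, because $M\ge e^{n_1R}n^{c_0+6}$. Hence
$$
(X',U')\text{ is within total variation }O(n^{-2})\text{ of }\nu_{n_1}.\tag{7}
$$

If $J$ is heavy in the second update, Lemma 5(1) gives
$$
1+\phi_{n_1}(X',U')>Me^{-n_2R}n_2^{-c_0-6}\ge2e^{n_1R}\sqrt{n_1}\,(\log n_1)^{c_0}
$$
for large $n$. By (7) and Lemma 4(3), this has probability $O(1/\log n)$.

Apply Lemma 5(3) conditionally on $X'$ and the first blocks of the codebook. It shows that $(X'',U'')$ is within total variation $O(1/\log n)$ of $\nu_{n_2}$. Since $n_2=O(\log n)$, Lemma 4(2) now yields, for every fixed function $\chi$ on $\mathcal Z$,
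$$
\sum_{i=1}^n\mathbb E\,\chi(X_i,U_i)=n\,\mathbb E_Q\chi+O(1).\tag{8}
$$
In particular, the expected total distortion is at most $nD+O(1)$.

**Evaluation of privacy for $L=0$:** For every codebook, two applications of Lemma 5(2) give
$$
\Pr\{J=j\mid S^n\}=\mathbb E\big[p_j^{(1)}(X')\,\big|\,S'\big]=\frac1M.
$$
The leakage is therefore exactly zero. Fix a codebook whose distortion is at most the average.

**Evaluation of privacy for $L>0$:** Define
$$
\omega(x^n,u^n)=\mathbf 1\{|\imath(x^n,u^n)-nR|\le\log^2n\}+n^{-1/2},
$$
$$
q(x^n|s^n,u^n)=\frac{Q^n(x^n|s^n,u^n)\,\omega(x^n,u^n)}{\zeta(s^n,u^n)},
$$
where $\zeta\in[n^{-1/2},2]$ normalizes $q$. Let
$$
\psi(x^n,u^n)=\sum_{s^n}P^n(s^n|x^n)\log\frac{q(x^n|s^n,u^n)}{P^n(x^n|s^n)},
$$
so that $|\psi|=O(n)$. Any code with $M'$ codewords and reproductions in $\mathcal U_0^n$ satisfies
$$
I(S^n;J)\overset{(a)}=I(X^n;J)-I(X^n;J|S^n)\overset{(b)}\le\log M'-\mathbb E\,\psi(X^n,U^n),\tag{9}
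$$
where

- (a) uses the Markov chain $S^n$–$X^n$–$J$;
- (b) uses $H(X^n|S^n,J)\le-\mathbb E\log q(X^n|S^n,U^n)$.

Return to the random code. By (7), Lemma 4(2) and $n_2=O(\log n)$, the following both hold with probability $1-O(n^{-2})$:

- $\omega(X^n,U^n)\ge1$;
- $(A_i,U_i)=(a_0,u_0)$ for $\Omega(n)$ indices $i$.

At each such index, $\imath(X,u_0)$ is nondegenerate under $Q(\cdot|S_i,u_0)$, by Lemma 3(3) and the positivity of $P$. Lemma 2 then gives $\zeta(S^n,U^n)=O(n^{-1/2}\log^2n)$. Apply (8) to
$$
\chi(x,u)=\sum_sP(s|x)\log\frac{Q(x|s,u)}{P(x|s)},
$$
whose mean under $Q$ is $I_Q(X;U|S)\ge R-L$. We obtain
$$
\mathbb E\,\psi\ge n(R-L)+\tfrac12\log n-O(\log\log n).\tag{10}
$$

We next remove the randomness. By Carathéodory's theorem, a mixture of three codebooks, with their encoders, has the same expected distortion and the same $\mathbb E\psi$ as the random code. Merge them into one code with $3M$ codewords.

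For each $x^n$ independently, sample the output of its encoder once and fix it. The resulting total distortion and $\mathbb E\psi$ have variances
$$
O\Big(n^2\sum_{x^n}P^n(x^n)^2\Big)=o(1).
$$
By Chebyshev's inequality, some deterministic encoder changes both by at most one. By (9) and (10), it satisfies $I(S^n;J)\le nL+O(\log\log n)$.

**Removal of the excess:** For every pair satisfying (1), we now have codes with
$$
\log M\le nR+\tfrac12\log n+O(\log\log n),\qquad nD_n\le nD+O(1).
$$
If $L=0$, they have no leakage. If $L>0$, they are deterministic and satisfy $nL_n\le nL+O(\log\log n)$.

Take a test channel with distortion below $D$ and leakage at most $L$. Mixing it with a small amount of a constant output gives a pair $(D',L')$ satisfying (1), with $D'<D$ and $L'=(1-\epsilon)L$ for some $\epsilon\in(0,1)$.

Encode $n'=\lceil C\log\log n\rceil$ entries with the code for $(D',L')$. Encode the other $n-n'$ entries separately with the code for $(D,L)$. Distortions and leakages add. For large $C$, the savings $n'(D-D')$ and, if $L>0$, $n'(L-L')$ cover all excesses. The short code adds $O(n')$ to $\log M$. This proves (2). $\Box$

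### D. Proof of Theorem 3

Take a code with $D_n\le D$ and $L_n\le L$, and let $\bar Q\in\mathcal F(D,L)$ be as in Lemma 1.

In both parts, $I_{\bar Q}(S;U)=L$. In (b), and in (a) with $L=0$, this is immediate. In (a) with $L>0$, a smaller value would make $D_{\min}$ constant near $L$. The relative entropy in (3) therefore vanishes:
$$
P_{S^n|U^n}=\bar Q_{S|U}^n.\tag{11}
$$

*Part (a).* Let $\Gamma$ be the support of $\bar Q$. Then $(X_i,U_i)\in\Gamma$ almost surely for every $i$. Consider signed measures $\kappa$ on $\Gamma$ such that, for all $x$, all $s$ and all $u\in\operatorname{supp}Q_U$,
$$
\sum_u\kappa(x,u)=0,\qquad\sum_x\kappa(x,u)\big[P(s|x)-\bar Q(s|u)\big]=0.\tag{12}
$$

For small $|\epsilon|$, the measure $\bar Q+\epsilon\kappa$ is a test channel with the same posteriors $\bar Q_{S|U}$. Its leakage and distortion are therefore affine in $\epsilon$, say $L+a\epsilon$ and $D+b\epsilon$. Thus
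$$
D_{\min}(L+a\epsilon)\le D+b\epsilon
$$
for both signs of $\epsilon$. If $a\ne0$, then $L>0$ and convexity makes $D_{\min}$ affine near $L$, which is excluded. Hence $a=0$, and then $b=0$. So $\bar Q+\epsilon\kappa\in\mathcal F(D,L)$, and the uniqueness of $Q_U$ gives $\sum_x\kappa(x,u)=0$.

For any function $\chi$ on $\mathcal U$, the functional $\kappa\mapsto\sum\kappa(x,u)\chi(u)$ thus vanishes on the solutions of (12). It is therefore a linear combination of those equations. That is, for some $\alpha$ and $\beta$,
$$
\chi(u)=\alpha(x)+\sum_s\beta(s,u)\big[P(s|x)-\bar Q(s|u)\big]\qquad\text{on }\Gamma.
$$
Put $h(s,u)=\chi(u)-\beta(s,u)+\sum_{s'}\bar Q(s'|u)\beta(s',u)$. Then, on $\Gamma$,
$$
\sum_s\bar Q(s|u)h(s,u)=\chi(u),\qquad\sum_sP(s|x)h(s,u)=\alpha(x).\tag{13}
$$

Given any $\chi_1,\dots,\chi_n$, choose $h_i$ and $\alpha_i$ in this way. Then
$$
\mathbb E\prod_i\chi_i(U_i)\overset{(a)}=\mathbb E\prod_ih_i(S_i,U_i)\overset{(b)}=\mathbb E\prod_i\alpha_i(X_i)\overset{(c)}=\prod_i\mathbb E_{Q_U}\chi_i,
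$$
where

- (a) follows from (11) and (13) by conditioning on $U^n$;
- (b) follows from (13) by conditioning on $(X^n,U^n)$;
- (c) holds because the $X_i$ are independent and (13) gives $\mathbb E\alpha_i(X)=\mathbb E_{Q_U}\chi_i$.

Hence $U^n\sim Q_U^n$, and the lower bounds follow. Applying a member of $\mathcal F(D,L)$ to each entry and sending $J=U^n$ attains them.

*Part (b).* Since $L>0$, both letters occur under $\bar Q$, and their posteriors $\bar Q(\cdot|u)$ are distinct. These two probability vectors are linearly independent, and so are their $2^n$ tensor products. By (11),
$$
\sum_{u^n}P_{U^n}(u^n)\,\bar Q_{S|U}^n(\cdot|u^n)=P_S^n=\sum_{u^n}\bar Q_U^n(u^n)\,\bar Q_{S|U}^n(\cdot|u^n).
$$
Thus $P_{U^n}=\bar Q_U^n$ and $M\ge2^n$. Symbol-by-symbol coding again gives equality. $\Box$

## V. Numerical Calculation

We give one source for which both theorems apply and randomization is necessary. Let $Y$ be uniform on $\{1,2,3\}$, let $\mathcal U=\{1,2,3\}$, and use Hamming distortion. The private attribute is a bit with
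$$
\Pr\{S=1|Y=y\}=\tfrac16,\ \tfrac13,\ \tfrac56\qquad(y=1,2,3).
$$
The encoder does not observe it, so $\mathcal E=\mathcal R$. Here $D_{\max}=2/3$.

A test channel has zero leakage exactly when each posterior of $Y$ has the form
$$
\big(\tfrac13,\tfrac13,\tfrac13\big)+t\,(3,-4,1),\qquad-\tfrac19\le t\le\tfrac1{12}.
$$
Since $\mathbb Et=0$, the probability $\frac13+\mathbb E\max(3t,-4t)$ of a correct best guess is maximized only by placing $t$ at the two endpoints. Thus $D_{\min}(0)=1/3$. The unique optimal channel keeps $Y=1$ and $Y=2$ unchanged, and maps $Y=3$ to $1$ or $2$ with probabilities $5/7$ and $2/7$. With $h_2$ the binary entropy in bits, its rate is
$$
h_2(3/7)-\tfrac13h_2(2/7)\approx0.698\text{ bit}.
$$

By Theorem 2, exactly private codes have asymptotic rate $R(D,0)$ for every $1/3<D<2/3$. This rate tends to about $0.698$ bit as $D$ decreases to $1/3$. At $D=1/3$, Theorem 3 gives $M^*=2^n$, so the rate jumps to one bit.

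Now suppose that a deterministic $J$ is independent of $S^n$. Then, for every $s^n$,
$$
\Pr\{J=j\}=\sum_{y^n:\,J(y^n)=j}\ \prod_iP(y_i|s_i).
$$
By multilinearity, each $P(\cdot|s_i)$ may be replaced by the affine combination
$$
5P(\cdot|0)-4P(\cdot|1)=5\big(\tfrac12,\tfrac25,\tfrac1{10}\big)-4\big(\tfrac18,\tfrac14,\tfrac58\big)=(2,1,-2).
$$
Hence $\Pr\{J=j\}$ is an integer, and $J$ is constant. No deterministic code for this source has zero leakage and distortion below $2/3$.

Theorem 3(b) also bears on Tables I–III of [3]. Their positive-leakage entries represent the least leakage for a given distortion, at rates between $0.27$ and $0.54$. With a binary reproduction alphabet, such points can be approached at those rates, but attaining one exactly requires one full bit per entry.

## VI. Conclusion

For strictly positive sources and every encoded set, we determined the second-order cost of exact distortion and leakage constraints in the range (1). It is $\frac12\log n$, even when a randomized encoder must completely hide attributes that it does not observe. At extreme points of the utility-privacy curve with a unique optimal output distribution, exactness instead forces an i.i.d. reproduction.

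We have not determined whether the remainder in (2) is bounded. The points of the curve not covered by Theorem 3 also remain open.

## Appendix A: Proof of Lemma 3

For a test channel $Q'$ and a positive channel $B$, put
$$
G(Q',B)=\mathbb E_{Q'}\log\frac{B(X|U)}{P(X)}=I_{Q'}(X;U)-\mathrm{KL}(Q'_{X|U}\|B|Q'_U).\tag{14}
$$
This function is linear in $Q'$ and concave in $B$.

Restrict the entries of $B$ to be at least $\delta$. The choice $B=(1-\delta|\mathcal X|)Q'_{X|U}+\delta$, with arbitrary posteriors for unused letters, gives
$$
G(Q',B)\ge R+\log(1-\delta|\mathcal X|)\qquad\text{for }Q'\in\mathcal F(D,L).
$$
By the minimax theorem, a single $B_\delta$ satisfies this inequality for all $Q'\in\mathcal F(D,L)$.

By (1), $\mathcal F(D,L)$ has a strictly positive member: mix a channel of smaller distortion with an independent uniform output. Evaluating $G$ at this member shows that the entries of $B_\delta$ stay bounded away from zero as $\delta\to0$. Any limit point $B$ satisfies item 1. Item 2 follows from (14) with $Q'=Q$.

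Suppose that item 3 fails. Then $Q(u|y,a)$ does not depend on $y$, so $R=I_Q(A;U)\le L$. There are $u,u'\in\mathcal U_0$ for which $\Delta(y)=d(y,u)-d(y,u')$ is not constant. Otherwise some constant output would have distortion at most $D$, contrary to (1).

Put $v(y,a)=\Delta(y)-\mathbb E[\Delta(Y)|A=a]$. Subtract $\epsilon v(x)$ from $Q(u|x)$ and add it to $Q(u'|x)$. For small $\epsilon>0$ this gives a test channel, by item 2. The distortion falls by $\epsilon\,\mathbb Ev^2>0$. The distribution of $(A,U)$ is unchanged, so the rate is
$$
I(A;U)+I(Y;U|A)=R+O(\epsilon^2).
$$
Now mix in a constant output with weight $c\epsilon$, for a small fixed $c>0$. The distortion remains at most $D$. By convexity, the rate falls below $R$. The leakage is at most the rate, and hence is below $L$. This contradicts the definition of $R$. $\Box$

## Appendix B: Proof of Lemma 4

Let $\kappa=Q-Q_0$ and $\xi=Q/Q_0-1$. Then
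$$
\langle\kappa,\imath\rangle=\mathrm{KL}(Q\|Q_0)+\mathrm{KL}(Q_0\|Q)>0.
$$
Fix $\theta>0$ such that $Q\pm\theta\kappa$ are positive distributions.

For a sequence $Z_1,Z_2,\dots$ in $\mathcal Z$, let $T_i$ be the count vector of $Z^i$, and let $W_i=\imath(Z^i)-iR$. Write $Q^i[t]$ for the probability under $Q^i$ that $T_i=t$, and define $Q_0^i[t]$ in the same way.

**Step 1: A process with feedback.** Put $m_0=\lfloor m/2\rfloor$. Draw $Z_1,\dots,Z_{m_0}$ independently from $Q$. Let $w$ be the integer in $[-\sqrt m\log m,\sqrt m\log m]$ nearest to $W_{m_0}$, and put
$$
V_i=w+W_i-W_{m_0}\qquad(i\ge m_0).
$$
For $i>m_0$, draw $Z_i$ from $Q+\theta_i\kappa$, where $\theta_i=-\theta$ if $V_{i-1}\ge0$ and $\theta_i=\theta$ otherwise. Put $\theta_i=0$ for $i\le m_0$.

The increments of $V$ are bounded by a constant $b$. Their conditional mean has magnitude $\delta=\theta\langle\kappa,\imath\rangle$ and points toward zero. We use the drift argument of [19], with $\alpha=\delta/b^2$ and $\rho=e^{-\alpha\delta/2}<1$. If $|V_{i-1}|\ge b$, Hoeffding's lemma applies to $|V_i|-|V_{i-1}|$. Otherwise $|V_i|\le2b$. Together these cases give
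$$
\mathbb Ee^{\alpha|V_i|}\le\rho\,\mathbb Ee^{\alpha|V_{i-1}|}+e^{2\alpha b},
$$
and therefore
$$
\mathbb Ee^{\alpha|V_i|}\le\rho^{\,i-m_0}e^{\alpha\sqrt m\log m}+O(1).\tag{15}
$$
The right side is $O(1)$ for $i>3m/4$.

By Hoeffding's inequality, $|W_{m_0}-w|\le1$ except with probability $e^{-\Omega(\log^2m)}$. On that event, $|W_i-V_i|\le1$ for all $i\ge m_0$. In particular, $\mathbb E|W_m|=O(1)$.

Put $\Theta_i=\sum_{l\le i}\theta_l$. Then
$$
T_i-iQ=N_i+\Theta_i\kappa,\qquad W_i=\langle N_i,\imath\rangle+\Theta_i\langle\kappa,\imath\rangle,
$$
where $N_i$ is a mean-zero vector martingale with bounded increments. Eliminating $\Theta_i$ gives
$$
\|T_i-iQ\|\le C(\|N_i\|+|W_i|),\qquad\|\mathbb ET_m-mQ\|=O(1).\tag{16}
$$

By Azuma's inequality, (15) and a union bound, there is an event $\mathcal G$ of probability $1-O(m^{-2})$ on which $\|N_i\|\le C\sqrt{i\log m}$ for all $i\le m$, and
$$
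|W_i|\le
\begin{cases}
C\sqrt{i\log m},&i\le m_0,\\
C\sqrt m\log m,&m_0<i\le3m/4,\\
C\log m,&i>3m/4.
\end{cases}
$$
We shall also use
$$
i\,\mathrm{KL}(T_i/i\,\|\,Q)\le C\|T_i-iQ\|^2/i.\tag{17}
$$
On $\mathcal G$, the left side is $O(\log^2m)$ for $i\le3m/4$, and $O(\log m)$ afterwards.

**Step 2: Stopping.** The standard lower bound for the probability of a type class gives
$$
-\log Q_0^i[T_i]\le|\mathcal Z|\log(i+1)+i\,\mathrm{KL}(T_i/i\,\|\,Q)+iR+W_i.
$$
Hence there is a constant $c_1>0$ such that, on $\mathcal G$,
$$
Q_0^i[T_i]\ge e^{-mR}m^{-c_1}\tag{18}
$$
for all $i\le m$.

Let $\tau$ be the first time at which (18) fails, or $m$ if it never does. Modify the process by drawing all letters after time $\tau$ independently from $Q_0$. Let $\tilde\pi$ and $\pi$ be the distributions of $T_m$ in the original and stopped processes. They are within total variation $O(m^{-2})$. Define
$$
\phi_m(z^m)=\frac{\pi(t)}{Q_0^m[t]},\qquad t\text{ the count vector of }z^m.
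$$
Thus $\nu_m$ is the distribution of a uniformly random permutation of the stopped process.

Put $q_0=\min_zQ_0(z)$. Since (18) holds at time $\tau-1$, we have $Q_0^\tau[T_\tau]\ge q_0e^{-mR}m^{-c_1}$. It follows that
$$
\begin{aligned}
\pi(t)&=\sum_{i=1}^m\sum_{t'}\Pr\{\tau=i,\ T_i=t'\}\,Q_0^{m-i}[t-t']\\
&\le q_0^{-1}e^{mR}m^{c_1}\sum_{i=1}^m\sum_{t'}Q_0^i[t']\,Q_0^{m-i}[t-t']\\
&=q_0^{-1}e^{mR}m^{c_1+1}Q_0^m[t].
\end{aligned}
$$
This proves the uniform bound on $\phi_m$.

**Step 3: Items 1 and 2.** The stopped process has density
$$
\prod_{i=1}^m\big[1+\gamma_i(z^{i-1})\,\xi(z_i)\big]
$$
with respect to $Q_0^m$, where each $\gamma_i$ takes values in $\{0,1,1-\theta,1+\theta\}$.

The function $\xi(x,u)$ has mean zero over $u\sim Q_U$ for each $x$, and over $x\sim P$ for each $u$. If $L=0$, it also has mean zero over $x\sim P(\cdot|s)$ for each $s$ and $u$, because $Q(u|s)=Q_U(u)$.

Summing over the coordinates from the last to the first proves all the identities of item 1 for this density. They are preserved by averaging over permutations, which gives $\phi_m$.

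Item 2 follows from (16), the event $\mathcal G$, and the total variation bound in Step 2.

**Step 4: Item 3.** Let $k=|\mathcal Z|$. By Stirling's formula, uniformly over count vectors $t\ge mQ/2$,
$$
Q^m[t]=\Theta\big(m^{(1-k)/2}\big)\,e^{-m\,\mathrm{KL}(t/m\|Q)}.\tag{19}
$$
All other count vectors have exponentially small probability.

In the original process, the second half depends on the first half only through $w$. Let $P_w$ be the distribution of its count vector given $w$. Since $w$ has $O(\sqrt m\log m)$ possible values,
$$
\tilde\pi(t)\le\sum_w\sum_{t''}Q^{m_0}[t-t'']\,P_w(t'')=O\big(m^{(1-k)/2}\sqrt m\log m\big).\tag{20}
$$
The set $\{t:\pi(t)>2\tilde\pi(t)\}$ has $\pi$-probability at most twice the total variation distance, and hence $O(m^{-2})$.

By Azuma's inequality and (15), the original process satisfies
$$
\|N_m\|=O\big(\sqrt{m\log\log m}\big),\qquad|W_m|=O(\log\log m)
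$$
with probability $1-O(1/\log m)$. By (16) and (17), it then satisfies $m\,\mathrm{KL}(T_m/m\|Q)=O(\log\log m)$.

The bounds on $W_m$ and on the relative entropy concern only $T_m$. They therefore also hold under $\pi$ with probability $1-O(1/\log m)$. When they hold and $\pi(T)\le2\tilde\pi(T)$, (19) and (20) give
$$
\phi_m=\frac{\pi(T)}{Q^m[T]}\,e^{mR+W}\le e^{mR}\sqrt m\,(\log m)^{O(1)}.
$$
Taking $c_0$ large enough completes the proof. $\Box$
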